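# Large Deviations for the Chi-square and Log-likelihood Ratio Statistics in Large Contingency Tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sums of functions of the cell counts of a contingency table with both margins fixed, when the numbers of rows and columns may grow. If the margins are balanced, or the expected counts are bounded, the cumulants of every order obey the bound that holds for independent Poisson counts. Cramér's condition is not required. For balanced margins this gives Cramér's expansion for the likelihood ratio test of independence in a zone of maximal order, and normal tail asymptotics for Pearson's test. The results are uniform from very sparse to dense tables.

**MSC (2020):** 60F10, 62H17, 62E20

**Key words and phrases.** Contingency table, chi-square statistic, log-likelihood ratio statistic, cumulants, large deviations, zero-free region.

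## 1. Introduction

Let $\eta=(\eta_{ij})$ be a random $r\times c$ table, $r,c\ge2$, with positive row sums $a_i$, positive column sums $b_j$, total $n$, and the Fisher–Yates distribution

$$P\{\eta=x\}=\frac{\prod_i a_i!\,\prod_j b_j!}{n!\,\prod_{i,j}x_{ij}!}.\tag{1.1}$$

This is the null distribution of the exact conditional tests of independence and homogeneity. With $N=rc$ and $\mu_{ij}=a_ib_j/n$, the two classical test statistics are

$$\chi_N^2=\sum_{i,j}\frac{(\eta_{ij}-\mu_{ij})^2}{\mu_{ij}},\qquad \Lambda_N=2\sum_{i,j}\eta_{ij}\ln\frac{\eta_{ij}}{\mu_{ij}}.$$

We study their tails, and those of general decomposable statistics $R_N=\sum_{i,j}h_{ij}(\eta_{ij})$, when $N$ is large.

For a multinomial vector this problem was treated by Kallenberg (1985), Ivchenko and Mirakhmedov (1995), Mirakhmedov (2016, 2020, 2022) and Yu and Miao (2025). Our starting point is the proposal of Mirakhmedov (2016) to avoid Cramér's condition by comparing the cumulants with those of a sum of independent variables. A multinomial vector is a Poisson vector conditioned on one linear constraint. The law (1.1) involves $r+c-1$ constraints, so here the comparison has to survive conditioning in unbounded dimension.

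For large tables, Haldane (1940) and Dawson (1954) found the mean and variance of $\chi^2_N$. Limit laws and approximate low-order cumulants were studied by Haberman (1977), Koehler (1986) and McCullagh (1986). Normal approximation of related permutation statistics is treated by Barbour and Eagleson (1986) and, through cumulants of fixed order, by Féray (2018). We know of no earlier bound on the cumulants of $R_N$ with the correct dependence on their order, and of no Cramér-type theorem for $\Lambda_N$ when both $r$ and $c$ grow.

We prove that $E\prod(1+f_{ij}(\eta_{ij}))\neq0$ whenever each complex function $f_{ij}$ is small, with a threshold independent of the size of the table. Taking for $1+f_{ij}$ a Taylor polynomial of $e^{zh_{ij}}$ then bounds a cumulant by finitely many moments. When all margins equal one, the non-vanishing is, up to the constant, the theorem of Barvinok (2016) on permanents. For dense tables we use Fourier integrals of the kind applied to the enumeration of tables by Canfield and McKay (2010) and Barvinok and Hartigan (2012), but we do not need to evaluate them.

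Section 2 states the results and Section 3 proves them. The cited Assertions are in the Appendix. The letters $C$ and $\kappa$ denote large and small positive constants. They may change from line to line, and depend only on the number $D$ below and on any parameter shown as a subscript. The same holds for $O(\cdot)$.

## 2. Results

Put $\lambda=n/N$, and let $\xi_{ij}\sim Poi(\mu_{ij})$ be independent. We write $\mathcal C_k$ for the cumulant of order $k$, $\Phi$ for the standard normal distribution function, and $\zeta^*=(\zeta-E\zeta)/\sqrt{\operatorname{Var}\zeta}$. Fix $D\ge1$. We consider margins that satisfy, for all $i$ and $j$, either

$$D^{-1}\le ra_i/n\le D,\qquad D^{-1}\le cb_j/n\le D,\tag{2.1}$$

or

$$\mu_{ij}\le D,\qquad a_i\le n/2,\qquad b_j\le n/2.\tag{2.2}$$

Condition (2.1) restricts neither $\lambda$ nor $r/c$. Condition (2.2) allows margins of very different sizes.

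**2.1. Decomposable statistics.**

**Theorem 2.1.** Assume (2.1) or (2.2), and let $k\ge2$. Suppose that $B>0$ and $v_{ij}\le B^2\min(1,\mu_{ij})$ satisfy

$$E|h_{ij}(\xi_{ij})|^m\le m!\,B^{m-2}v_{ij},\qquad 2\le m\le 8k.\tag{2.3}$$

Then, with $V=\sum v_{ij}$,

$$|\mathcal C_k(R_N)|\le C^k\,k!\,B^{k-2}\,V.\tag{2.4}$$

**Corollary 2.1.** Replace (2.3) by $E|h_{ij}(\xi_{ij})|^m\le (m!)^{1+\gamma}B^{m-2}v_{ij}$ for all $m\ge2$, where $\gamma\ge0$. If $\sigma^2=\operatorname{Var}R_N>0$, then

$$|\mathcal C_k(R_N^*)|\le (k!)^{1+\gamma}\Delta^{-(k-2)},\quad k\ge3,\qquad \Delta=\frac{\sigma^3}{C_\gamma BV}.\tag{2.5}$$

Thus Bernstein's condition for the Poisson counts implies the Statulevičius condition for the table.

**Remarks 2.1.** (a) The inequality (2.4) takes the place of the asymptotic equality of cumulants stated in the Main Lemma of Mirakhmedov (2016). That equality fails already for $N$ equiprobable multinomial cells with fixed $n/N=\lambda$. There Pearson's statistic is, up to a constant, $2/\lambda$ times the number of pairs of observations sharing a cell. Only single pairs and triangles contribute to its third cumulant, which is $N(8+4/\lambda)(1+o(1))$. The Poisson sum has third cumulant $N(8+22/\lambda+1/\lambda^2)$.

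(b) Some condition on the margins is necessary. Take two rows of size $2m$, one column of size $2m$ and $m$ columns of size 2. Let $Y=(\eta_{11}-m)/\sqrt m$ and
$$R_N=Y^3+\sum_{j\ge2}(1-\eta_{1j})=Y^3+\sqrt m\,Y.$$
For $k=4$, (2.3) holds with bounded $B$ and $V=O(m)$. The moments of $Y$ converge to Gaussian ones and $\mathcal C_4(Y)=O(1/m)$, so $\mathcal C_4(R_N)$ has order $m^{3/2}$.

(c) Let all margins equal one and $h_{ij}(x)=d_{ij}1\{x\ge1\}$, where $(d_{ij})$ has zero row and column sums. Then $R_N$ is Hoeffding's permutation statistic. With $B=\max|d_{ij}|$ and $v_{ij}=d_{ij}^2/n$, Corollary 2.1 and Assertion 1 give the complete Cramér expansion for $x\le\kappa\sigma/B$. Chen, Fang and Shao (2013) treat $x\le(\sigma/B)^{1/3}$, and Liu, Liu and Lu (2026) retain the third-cumulant correction.

**2.2. Likelihood ratio statistic.** Put

$$M=N\min(1,\lambda^2)=\min\big(rc,\;n^2/(rc)\big).$$

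**Theorem 2.2.** Assume (2.1), and let all margins be at least 2. Then

$$\operatorname{Var}\Lambda_N\ge\kappa M,\qquad |\mathcal C_k(\Lambda_N)|\le C^kk!\,M,\quad k\ge2.\tag{2.6}$$

For $0\le x\le\kappa\sqrt M$,

$$P\{\pm\Lambda_N^*\ge x\}=(1-\Phi(x))\,e^{L(\pm x)}\Big(1+O\Big(\frac{1+x}{\sqrt M}\Big)\Big),\tag{2.7}$$

where $L$ is the Cramér series of $\Lambda^*_N$ (see Assertion 1) and $|L(\pm x)|\le Cx^3/\sqrt M$. For all $t\ge0$,

$$P\{|\Lambda_N-E\Lambda_N|\ge t\}\le2\exp\{-\kappa\min(t^2/M,\,t)\}.\tag{2.8}$$

**Remarks 2.2.** The order of the zone in (2.7) cannot be increased. Indeed, the proof writes $\Lambda_N$ as a constant plus a non-negative variable with mean at most $CM$, so the left tail vanishes for $x>C\sqrt M$. In the multinomial model, Ivchenko and Mirakhmedov (1995) reach the zone $o(\sqrt N)$ when $\lambda$ has a finite positive limit, and the zone stated by Mirakhmedov (2022) for $\lambda\to\infty$ is $o(N^{1/6})$. For multinomial analogues of (2.8) see Bhatt and Pensia (2021) and Agrawal (2022).

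**2.3. Chi-square statistic.** The mean and variance of $\chi_N^2$ are given explicitly in Assertion 3.

**Theorem 2.3.** Assume (2.1), and let all margins be at least 2. For $0\le x\le\kappa M^{1/6}$,

$$P\{\pm(\chi_N^2)^*\ge x\}=(1-\Phi(x))\Big(1+O\Big(\frac{1+x}{M^{1/6}}\Big)\Big).\tag{2.9}$$

If $\lambda\ge1$, $x\to\infty$ and $x=o\big(\min(N^{1/2},N^{1/6}\lambda^{1/3})\big)$, then

$$\ln P\{\pm(\chi_N^2)^*\ge x\}=-\tfrac12x^2(1+o(1)).\tag{2.10}$$

## 3. Proofs

Let $f=(f_{ij})$ be complex functions on the non-negative integers. Put

$$F_{ij}=1+f_{ij},\qquad Z(f)=E\prod_{i,j}F_{ij}(\eta_{ij}),\qquad \|f_{ij}\|_p=(E|f_{ij}(\xi_{ij})|^p)^{1/p},$$

and $\|f\|_p=\max\|f_{ij}\|_p$. Integrals over angles carry the factor $1/(2\pi)$ for each variable, and $(a)_k$ is the falling factorial. The number $p(a)=e^{-a}a^a/a!$ lies between $\kappa a^{-1/2}$ and $(2\pi a)^{-1/2}$ for $a\ge1$. Every atom of $Poi(\mu)$ is at most $C\mu^{-1/2}$.

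The Poisson transform of $F_{ij}$ is

$$\Psi_{ij}(t)=e^{-t}\sum_{x\ge0}F_{ij}(x)\frac{t^x}{x!}.$$

By the Cauchy–Schwarz inequality,

$$|\Psi_{ij}(t)-1|\le\|f_{ij}\|_2\exp\{|t-\mu_{ij}|^2/(2\mu_{ij})\},\qquad t\in\mathbb C.\tag{3.1}$$

**Main Lemma.** Assume (2.1) or (2.2). There is $\varepsilon=\varepsilon(D)\in(0,1]$ such that $Z(f)\ne0$ on the convex set

$$\|f_{ij}\|_8^8\le\varepsilon^8\min(1,\mu_{ij})\quad\text{for all }i,j.\tag{3.2}$$

On this set the continuous logarithm with $\ln Z(0)=0$ satisfies

$$\Big|\ln Z(f)-\sum_{i,j}Ef_{ij}(\eta_{ij})\Big|\le C\sum_{i,j}\big(\|f_{ij}\|_2^2+\|f_{ij}\|_4^4\big).\tag{3.3}$$

The proof occupies Lemmas 3.1–3.7.

**Lemma 3.1.** Under (2.1) or (2.2),

$$P\{\eta_{ij}=x\}\le CP\{\xi_{ij}=x\}.\tag{3.4}$$

For any margins and non-negative functions $g_{ij}$,

$$E\prod g_{ij}(\eta_{ij})\le\prod\big(Eg_{ij}^4(\eta_{ij})\big)^{1/4}.\tag{3.5}$$

**Proof.** Write $a=a_i$, $b=b_j$, $q=b/n$. Then

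$$\frac{P\{\eta_{ij}=x\}}{P\{\xi_{ij}=x\}}=\frac{P\{Poi(a-aq)=a-x\}}{p(a)}\cdot\frac{P\{Bin(n-a,q)=b-x\}}{P\{Bin(n,q)=b\}}\le\frac{C}{\sqrt{(1-q)(1-a/n)}}$$

by Stirling's formula. Both $1-q$ and $1-a/n$ are at least $1/(2D)$, which gives (3.4).

For (3.5) we use the semigroup argument of Carlen, Lieb and Loss (2006) and Barthe et al. (2011). We may assume $g_{ij}>0$. Write $\eta_{ij}=|\pi(I_i)\cap J_j|$, where $\pi$ is a uniform permutation and $(I_i)$, $(J_j)$ are partitions of $\{1,\dots,n\}$ with sizes $a_i$, $b_j$. Let $\mathcal Lu(\pi)=\sum_\tau(u(\pi\tau)-u(\pi))$, summed over transpositions.

This generator preserves functions of $\eta_{ij}$. Hence $u_{ij}=e^{t\mathcal L}g_{ij}^4$ depends only on $\eta_{ij}$. A transposition changes at most four cells. For $U=\prod u_{ij}^{1/4}$ the arithmetic–geometric mean inequality therefore gives

$$\frac{dU}{dt}=U\sum_\tau\frac14\sum_{i,j}\Big(\frac{u_{ij}(\pi\tau)}{u_{ij}(\pi)}-1\Big)\ge\mathcal LU.$$

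So $EU$ is non-decreasing. Compare $t=0$ with $t\to\infty$. ∎

The next lemma removes any number of variables with no accumulation of errors. It rests on the coefficient estimate used in Bohr's (1914) theorem on power series.

**Lemma 3.2.** For $l=1,\dots,m$, let $\ell_l$ be integration against a complex measure with compact support in the disc $|t|<\rho_l$. Suppose that for every holomorphic zero-free $g$ on that disc with $|g'|\le A_l|g|$,

$$\ell_l(g)\ne0,\qquad\sum_{k\ge1}\rho_l^{-k}|\ell_l(t^kg)|\le\tfrac12|\ell_l(g)|.\tag{3.6}$$

If $H$ is holomorphic and zero-free on the product of the discs, and $|\partial_lH|\le A_l|H|$ for every $l$, then $(\ell_1\otimes\dots\otimes\ell_m)H\ne0$.

**Proof.** Let $\varphi=\sum\varphi_kt^k$ satisfy $|\varphi|\le A$ on the last disc. Carathéodory's inequality gives $|\varphi_k|\rho_m^k\le2(A-|\varphi_0|)$ for $k\ge1$. By (3.6), $|\ell_m(\varphi g)|\le A|\ell_m(g)|$.

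Apply this in the last variable with $g=H$ and $\varphi=\partial_lH/H$, $l<m$. The function $\ell_mH$ of the remaining variables is zero-free and satisfies $|\partial_l\ell_mH|\le A_l|\ell_mH|$. Induction on $m$ completes the proof. ∎

**Lemma 3.3.** For every $\bar\mu$ there is $\varepsilon>0$ such that $\max\mu_{ij}\le\bar\mu$ and (3.2) imply $Z(f)\ne0$.

**Proof.** Define

$$U_a(g)=\frac{a!}{a^a}[u^a]\,e^{au}g(u),$$

where $[u^a]$ extracts a coefficient. Then $U_a(u^k)=(a)_k/a^k$. We check (3.6) with $\rho=6$ and $A=a/4$.

Write $e^{au}g=\sum d_ku^k$ and $g'/g=a\sum e_lu^l$, so that $d_0\ne0$ and $|e_l|\le6^{-l}/4$. Differentiation gives

$$kd_k=a\Big(d_{k-1}+\sum_{l<k}e_ld_{k-1-l}\Big).$$

Since $\frac14\sum_l3^{-l}<\frac12$, induction yields $|d_{k-1}|\le2|d_k|$ for $1\le k\le a$. Thus $U_a(g)\ne0$ and $|U_a(u^kg)|\le2^k|U_a(g)|$, which proves (3.6).

Now put $H(u,v,w)=\prod\Psi_{ij}(\mu_{ij}u_iv_jw)$. By (3.2), $|f_{ij}(0)|\le C_{\bar\mu}\varepsilon$. For $|z|\le7^3$, Hölder's inequality gives

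$$|\Psi_{ij}(\mu_{ij}z)-F_{ij}(0)|\le C_{\bar\mu}E\big[|f_{ij}(\xi_{ij})-f_{ij}(0)|\,7^{3\xi_{ij}};\ \xi_{ij}\ge1\big]\le C_{\bar\mu}\varepsilon\mu_{ij}.$$

For small $\varepsilon$, therefore, $H$ is zero-free on the polydisc of radius 6. By Cauchy's estimate its logarithmic derivatives in $u_i$ and $v_j$ are bounded there by $a_i/4$ and $b_j/4$. Apply $U_{a_i}$ in each $u_i$ and $U_{b_j}$ in each $v_j$. The result is a polynomial $P(w)=\sum_{m\le n}P_mw^m$. By Lemma 3.2 it has no zeros in $|w|<6$.

If $\Psi_{ij}(t)=\sum_k\alpha_kt^k$, then $F_{ij}(x)=\sum_k\alpha_k(x)_k$. Moreover, for an array $(k_{ij})$ with margins $k_{i+}$, $k_{+j}$ and total $m\le n$,

$$E\prod(\eta_{ij})_{k_{ij}}=\frac{\prod_i(a_i)_{k_{i+}}\prod_j(b_j)_{k_{+j}}}{(n)_m}.$$

Comparing terms, we obtain $Z(f)=\sum_mP_mn^m/(n)_m$.

Factor $P(w)=P_0\prod_{l=1}^n(1+z_lw)$ with $|z_l|\le1/6$. Then $Z(f)/P_0$ is symmetric and multi-affine in the $z_l$. By Assertion 2 it equals $\sum_{m\le n}(nz)^m/m!$ for some $|z|\le1/6$. This sum differs from $e^{nz}$ by at most $(e/6)^n<e^{-n/6}\le|e^{nz}|$, so it is not zero. ∎

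We turn to dense tables. In Lemmas 3.5–3.7 we assume (2.1) and, after transposing if necessary, $r\ge c$. Then $\mu_{ij}$, $a_i$, $b_j$ are of order $\lambda$, $c\lambda$, $r\lambda$. Put

$$\ell_{a,\delta}(g)=\frac1{p(a)}\int_{-\delta}^{\delta}\exp\{a(e^{\mathrm i\theta}-1-\mathrm i\theta)\}\,g(\theta)\,d\theta.$$

**Lemma 3.4.** There is an absolute $\beta>0$ with the following property. Let $\delta\le\beta$ and $a\delta^2\ge1/\beta$. Let $g$ be holomorphic and zero-free in $|\theta|<5\delta$, with $|g'/g|\le A\le\beta a\delta$. Then

$$|\ell_{a,\delta}(g)|\ge\tfrac12|g(0)|e^{-4A^2/a},\qquad|\ell_{a,\delta}(\theta^kg)|\le2\delta^k|\ell_{a,\delta}(g)|.$$

In particular (3.6) holds with $\rho=5\delta$.

**Proof.** Let $S(\theta)=a(e^{\mathrm i\theta}-1-\mathrm i\theta)+\ln g(\theta)$. Then $|S'(0)|\le A$, and $|S''+a|\le3\beta a$ for $|\theta|\le\delta$. So $\theta\mapsto\theta+S'(\theta)/a$ is a contraction of the disc $|\theta|\le2A/a$. At its fixed point $\theta_0$ we have $S'(\theta_0)=0$, and hence

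$$S(\theta)-S(\theta_0)=-\tfrac12a(\theta-\theta_0)^2(1+O(\beta)),\qquad|\theta|\le\delta.$$

In particular $|S(0)-S(\theta_0)|\le4A^2/a$.

Move the path to the broken line through $-\delta,\theta_0,\delta$. Its two segments have length at least $\delta/2$ and make angles $O(\beta)$ with the real axis. The integral of $e^{S-S(\theta_0)}$ along it, and the integral of its modulus with respect to arc length, both equal $(2\pi a)^{-1/2}(1+O(\beta))$. As $|\theta|\le\delta$ on the path, both claims follow for small $\beta$. ∎

Let $q_j=b_j/n$, and let $X_i=(X_{i1},\dots,X_{ic})$ be independent multinomial vectors with $a_i$ trials and probabilities $q_j$. Conditioned on $\sum_iX_i=(b_1,\dots,b_c)$, they have the law (1.1). Put

$$G_i(\psi)=E\prod_jF_{ij}(X_{ij})e^{\mathrm i\psi_j(X_{ij}-\mu_{ij})},\qquad G=\prod_iG_i,\qquad y(\psi)=\sum_jq_je^{\mathrm i\psi_j}.$$

Fourier inversion gives

$$Z(f)=\frac1{P_b}\int_{[-\pi,\pi]^c}G\,d\psi,\qquad P_b=\frac{\prod_jp(b_j)}{p(n)}\ge C^{-c}(r\lambda)^{-(c-1)/2}.\tag{3.7}$$

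For $f=0$, $G_i$ equals $G_i^0=y^{a_i}\exp\{-\mathrm i\sum_j\mu_{ij}\psi_j\}$. Put $H_i=G_i/G_i^0$.

**Lemma 3.5.** For each $\rho\ge1$ there are $\lambda_\rho$ and $\varepsilon_\rho>0$ such that the following holds. If $\lambda\ge\lambda_\rho$ and $\|f\|_4\le\varepsilon\le\varepsilon_\rho$, then on the complex polydisc $\max|\psi_j|<\rho/\sqrt\lambda$ the function $H_i$ is holomorphic and zero-free, and

$$|\partial_jH_i|\le C_\rho\,\varepsilon\sqrt\lambda\,|H_i|.$$

**Proof.** Drop the index $i$. We first prove non-vanishing assuming only that $\varepsilon'=\|f\|_2$ is small. Put $t_j=\mu_je^{\mathrm i\psi_j}/y$. Then $\sum t_j=a$, and $t_j=\mu_je^{\zeta_j}$ with $|\zeta_j|\le3\rho/\sqrt\lambda$ for large $\lambda$. Cauchy's coefficient formula gives

$$H(\psi)=\ell_{a,\pi}(g),\qquad g(\theta)=\prod_j\Psi_j(t_je^{\mathrm i\theta}).$$

Split the integral at $|\theta|=\delta=T/\sqrt\lambda$, where $T\ge6\rho$.

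On the outer part the modulus of the integrand is $\prod_jw_j(\theta)$, where

$$w_j(\theta)=e^{|t_j|-\operatorname{Re}t_j}\big|EF_j(\xi_j')e^{\mathrm i\xi_j'(\theta+\operatorname{Im}\zeta_j)}\big|,\qquad\xi'_j\sim Poi(|t_j|).$$

The first factor is at most $C_\rho$. The constant term of $F_j=1+f_j$ contributes at most $e^{-\kappa\lambda\theta^2}$ to the second. For the term $f_j$, use

$$\frac{P\{\xi'_j=x\}^2}{P\{\xi_j=x\}}=e^{(|t_j|-\mu_j)^2/\mu_j}\,P\{Poi(|t_j|^2/\mu_j)=x\}$$

together with the Cauchy–Schwarz inequality and Parseval's identity. On the outer part this gives

$$\sup w_j\le\nu,\qquad\int w_j^2\le\nu^2/\sqrt\lambda,\qquad \nu=C_\rho(e^{-\kappa T^2}+\varepsilon').$$

Use the integral bound for two factors and the supremum for the others. The outer part then contributes at most $C\sqrt c\,\nu^c$. This is at most $e^{-c}/4$ if $T$ is large and $\varepsilon'$ is small.

Fix such a $T$, large enough also that $a\delta^2\ge1/\beta$. By (3.1), $|\ln g|\le C_T\varepsilon'c$ for $|\theta|<6\delta$, provided $\lambda$ is large and $\varepsilon'$ is small. Lemma 3.4 then applies with $A=C_T\varepsilon'c/\delta$, and gives $|\ell_{a,\delta}(g)|\ge e^{-c}/2$. Hence $H\ne0$ whenever $\|f\|_2\le2\varepsilon_\rho$, for a suitable $\varepsilon_\rho$.

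Now let $\|f\|_4\le\varepsilon_\rho$. Multiplying $F_j(x)$ by $1+\mathrm is(x-\mu_j)$ turns $G_i$ into $G_i+s\,\partial_jG_i$. It keeps $\|f\|_2\le2\varepsilon_\rho$ for all complex $|s|\le\kappa\varepsilon_\rho/\sqrt\lambda$. Non-vanishing for all these $s$ forces $|\partial_jG_i/G_i|\le C_\rho\sqrt\lambda$. The same bound holds for $G_i^0$, and so for $H_i$. Finally, $\partial_jH_i/H_i$ vanishes at $f=0$. Schwarz's lemma along $z\mapsto zf$ supplies the factor $\varepsilon$. ∎

For $\delta=K/\sqrt\lambda$ define

$$Z_0(f)=(\ell_{b_1,\delta}\otimes\dots\otimes\ell_{b_c,\delta})\prod_iH_i.$$

Call $f$ *centred* if all $Ef_{ij}(\xi_{ij})=0$ and the array $m_{ij}=E(\xi_{ij}-\mu_{ij})f_{ij}(\xi_{ij})$ has zero row and column sums.

**Lemma 3.6.** There are positive $K,\lambda_0,\varepsilon_1$, depending only on $D$, such that $r\ge3$, $\lambda\ge\lambda_0$ and $\|f\|_4\le\varepsilon_1$ imply $Z_0(f)\ne0$. If $f$ is also centred, then

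$$|Z(f)|\le C^r,\qquad|Z(f)-Z_0(f)|\le e^{-r}/4.\tag{3.8}$$

**Proof.** We take $K$ large, and then $1/\lambda_0$ and $\varepsilon_1$ small in terms of $K$. Constants without the subscript $K$ do not depend on $K$.

By Lemma 3.5 with $\rho=5K$, the logarithmic derivatives of $\prod H_i$ are at most $C_K\varepsilon_1r\sqrt\lambda\le\beta b_j\delta$. Lemmas 3.4 and 3.2 give $Z_0(f)\ne0$.

Now let $f$ be centred. Write $\langle t\rangle$ for the distance from $t$ to $2\pi\mathbb Z$. Let $\tilde t$ be the representative of $t$ in $[-\delta,\delta]$ if $\langle t\rangle\le\delta$, and zero otherwise. For real $\psi$ put

$$\omega(t)=\min(\lambda\langle t\rangle^2,K^2),\qquad\Omega(\psi)=\min_l\sum_j\omega(\psi_j-\psi_l).$$

*Step 1: one cell.* Let $\varphi_{ij}(t)=EF_{ij}(\xi_{ij})e^{\mathrm it(\xi_{ij}-\mu_{ij})}$, and let $\varphi_{ij}^0$ be the same function for $f=0$. For $|t|\le\pi$ we have $|\varphi^0_{ij}(t)|\le e^{-2\kappa_0\lambda t^2}$, with $\kappa_0=(\pi D)^{-2}$. Also $|m_{ij}|\le C\varepsilon_1\sqrt\lambda$. For $|t|\le\delta$, Taylor's formula gives

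$$\varphi_{ij}(t)/\varphi^0_{ij}(t)=1+\mathrm itm_{ij}+O_K(\varepsilon_1\lambda t^2).$$

On $[-\pi,\pi]$ the function $|\varphi_{ij}-\varphi^0_{ij}|$ is at most $\varepsilon_1$. By Parseval's identity its square has integral at most $C\varepsilon_1^2/\sqrt\lambda$. Consequently, for all real $t$,

$$|\varphi_{ij}(t)|\le w_{ij}(t)\exp\{-\tilde t\operatorname{Im}m_{ij}-\kappa_0\omega(t)\},\qquad w_{ij}\le1,\quad\int_{-\pi}^{\pi} w_{ij}^2\le\frac{CK}{\sqrt\lambda}.\tag{3.9}$$

Here $w_{ij}=1$ for $\langle t\rangle\le\delta$, and $w_{ij}=e^{-\kappa_0\lambda\langle t\rangle^2}+e^{\kappa_0K^2}|\varphi_{ij}-\varphi_{ij}^0|$ otherwise.

*Step 2: one row.* Both $G_i$ and $\Omega$ are invariant under a common shift of the $\psi_j$. So assume that $\psi_l=0$ for an index $l$ attaining the minimum in $\Omega$. Put $\Omega_\theta=\sum_j\omega(\theta+\psi_j)$.

We use $\omega(s+t)\le2\omega(s)+2\omega(t)$. Comparing with the index that minimizes $\omega(\theta+\psi_j)$ gives $\Omega\le4\Omega_\theta$. Then $c\,\omega(\theta)\le2\Omega_\theta+2\Omega\le10\Omega_\theta$.

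The difference $(\theta+\psi_j)^\sim-\tilde\theta-\tilde\psi_j$ is at most $3\delta$ in modulus, and it vanishes unless $\omega(\theta)+\omega(\psi_j)\ge K^2/4$. Since $\sum_jm_{ij}=0$,

$$\sum_j(\theta+\psi_j)^\sim\operatorname{Im}m_{ij}=\Theta_i+O\big(\varepsilon_1(\Omega+c\,\omega(\theta))\big),\qquad\Theta_i=\sum_j\tilde\psi_j\operatorname{Im}m_{ij}.$$

Insert (3.9) into $G_i(\psi)=p(a_i)^{-1}\int_{-\pi}^\pi\prod_j\varphi_{ij}(\theta+\psi_j)\,d\theta$. With $\kappa_1=\kappa_0/15$ we get

$$|G_i|\le C\sqrt{c\lambda}\,e^{-\Theta_i-\kappa_1\Omega}\int_{-\pi}^\pi e^{-\kappa_1c\,\omega(\theta)}w_{i1}(\theta+\psi_1)w_{i2}(\theta+\psi_2)\,d\theta\le Ce^{-\Theta_i-\kappa_1\Omega},$$

because the integral is at most $C(c\lambda)^{-1/2}+CK\lambda^{-1/2}e^{-\kappa_1cK^2}$.

The column sums of $m_{ij}$ vanish, so $\sum_i\Theta_i=0$. Also $|\Theta_i|\le CK\varepsilon_1c\le r$. Multiplying over $i\ge3$ and putting $\kappa_2=\kappa_1/6$, we obtain

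$$|G|\le C^re^{-2\kappa_2r\Omega}\,|G_1G_2|.\tag{3.10}$$

*Step 3: integration.* We show that

$$\frac1{P_b}\int|G|\,e^{\kappa_2r\Omega}\,d\psi\le C^r.\tag{3.11}$$

Represent $X_i$ as $(\xi_{ij})_j$ conditioned on its sum. For a proper subset $S$ of the columns, every atom of $(X_{ij})_{j\in S}$ is then at most $C^c\lambda^{-|S|/2}$. Moreover $E\prod_j|F_{ij}(X_{ij})|^2\le C^c$. To see this, condition on $\xi_{i3},\dots,\xi_{ic}$ and use the Cauchy–Schwarz bound

$$E\big[|F_{i1}(\xi_{i1})F_{i2}(\xi_{i2})|^2;\ \xi_{i1}+\xi_{i2}=s\big]\le C\lambda^{-1/2}\|F_{i1}\|_4^2\|F_{i2}\|_4^2.$$

By Parseval's identity and the Cauchy–Schwarz inequality, $\int|G_i|^2d\psi_S$ is at most the largest atom times this second moment. Hence, uniformly in the other coordinates,

$$\int|G_1G_2|\,d\psi_S\le C^c\lambda^{-|S|/2}.$$

Split the integral in (3.11) according to the minimizing index $l$, and set $\psi_l=0$ by shift invariance. Split further according to $S=\{j:\langle\psi_j\rangle>\delta\}$. There are at most $c2^c$ pieces. On each, $\Omega=K^2|S|+\lambda\sum_{j\notin S}\psi_j^2$. By (3.10), each piece is at most

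$$C^r\big(e^{-\kappa_2rK^2}\lambda^{-1/2}\big)^{|S|}(r\lambda)^{-(c-1-|S|)/2}\le C^r(r\lambda)^{-(c-1)/2}.$$

Together with (3.7), this proves (3.11) and the first part of (3.8).

*Step 4: comparison.* By definition,

$$Z_0(f)=\frac1{P_b\,p(n)}\int_{[-\delta,\delta]^c}G\,e^{n(y-1)}y^{-n}\,d\psi.$$

Averaging over common shifts gives $Z_0(f)=P_b^{-1}\int_{[-\pi,\pi]^c} GW\,d\psi$, where

$$W(\psi)=\frac1{p(n)}\int_{\{s:\ \max_j\langle\psi_j+s\rangle\le\delta\}}e^{n(ye^{\mathrm is}-1)}(ye^{\mathrm is})^{-n}\,ds.$$

For $y\ne0$, the same expression taken over the whole circle equals 1.

If the range of $s$ is not empty, then all $\langle\psi_j-\psi_l\rangle\le2\delta$, and so $1-|y|\le\min(2\delta^2,C\Omega/(c\lambda))$. The modulus of the integrand is then at most

$$\exp\{n(1-|y|)^2-\kappa n\langle s+\arg y\rangle^2\}\le\exp\{C\delta^2r\Omega-\kappa n\langle s+\arg y\rangle^2\}.$$

Thus $|W-1|\le Ce^{C\delta^2r\Omega}$ for every $\psi$.

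If $\Omega\le K^2/16$, we may shift so that all $|\psi_j|\le\delta/4$. The omitted values of $s$ then satisfy $\langle s+\arg y\rangle\ge\delta/2$, and the bound gains a factor $e^{-\kappa n\delta^2}=e^{-\kappa K^2rc}$. Once $C\delta^2\le\kappa_2/2$, in this case and also for $\Omega>K^2/16$ we have

$$|W-1|\le Ce^{\kappa_2r\Omega-\kappa K^2r}.$$

By (3.11), $|Z-Z_0|\le C^re^{-\kappa K^2r}$. Since $C$ and $\kappa$ do not depend on $K$, a large $K$ gives (3.8). ∎

**Lemma 3.7.** If $\lambda$ is large enough and $\varepsilon$ is small enough, both in terms of $D$, then $\|f\|_8\le\varepsilon$ implies $Z(f)\ne0$.

**Proof.** If $r=c=2$, Hölder's inequality and (3.4) give $|Z(f)-1|\le C\varepsilon$. Let $r\ge3$. We centre $zf$ by a complex tilt, for all $|z|<\varepsilon_2/\varepsilon$, where $\varepsilon_2=\varepsilon_2(D)$ is small.

Let $\Psi_{ij}$ now be the transform of $1+zf_{ij}$, and put

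$$Q_{ij}(\tau)=E(1+zf_{ij}(\xi_{ij}))e^{\tau(\xi_{ij}-\mu_{ij})}=e^{\mu_{ij}(e^\tau-1-\tau)}\Psi_{ij}(\mu_{ij}e^\tau).$$

Write $Q_{ij}'/Q_{ij}=\mu_{ij}(\tau+u_{ij}(\tau))$. By (3.1) and Cauchy's estimate, for $|\tau|\le\lambda^{-1/2}$,

$$|u_{ij}(0)|\le C|z|\varepsilon\lambda^{-1/2},\qquad|u'_{ij}(\tau)|\le C(\lambda^{-1/2}+\varepsilon_2)\le1/6.$$

Let $\Pi$ be the orthogonal projection, with weights $\mu_{ij}$, onto arrays of the form $s_i+t_j$. It is the weighted row mean plus the weighted column mean minus the overall mean. So its operator norm for the maximum norm is at most 3.

The map $(\tau_{ij})\mapsto-\Pi(u_{ij}(\tau_{ij}))$ is therefore a contraction of the set $\max|\tau_{ij}|\le\lambda^{-1/2}$. Its fixed point is holomorphic in $z$, as a uniform limit of iterates. It has the form $s_i+t_j$, and it satisfies $|\tau_{ij}|\le C|z|\varepsilon\lambda^{-1/2}$ and $\Pi(\tau+u(\tau))=0$. Define $f^z$ by

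$$1+f^z_{ij}(x)=(1+zf_{ij}(x))\,e^{\tau_{ij}(x-\mu_{ij})}/Q_{ij}(\tau_{ij}).$$

Then $Ef_{ij}^z(\xi_{ij})=0$, and the equation $\Pi(\tau+u(\tau))=0$ says that $f^z$ is centred. Hölder's inequality gives $\|f^z\|_4\le C|z|\varepsilon\le\varepsilon_1$. Since $\sum\tau_{ij}(\eta_{ij}-\mu_{ij})=0$,

$$Z(zf)=Z(f^z)\prod Q_{ij}(\tau_{ij}).$$

By Lemma 3.6, the holomorphic function $\phi(z)=Z_0(f^z)$ has no zeros, $|\phi|<C^r$ and $|\phi(0)|\ge1/2$. Harnack's inequality for the positive harmonic function $r\ln C-\ln|\phi|$ gives

$$\ln|\phi(1)|\ge\ln|\phi(0)|-Cr\varepsilon/\varepsilon_2.$$

For small $\varepsilon$ this yields $|Z_0(f^1)|\ge e^{-r}/2$. By (3.8), $Z(f^1)\ne0$. Hence $Z(f)\ne0$. ∎

**Proof of the Main Lemma.** Lemma 3.7 gives non-vanishing under (2.1) for large $\lambda$. In all remaining cases the $\mu_{ij}$ are bounded in terms of $D$, and Lemma 3.3 applies.

Halve $\varepsilon$. Then $g(z)=\ln Z(zf)-z\sum Ef_{ij}(\eta_{ij})$ is holomorphic for $|z|\le2$, and $g(0)=0$. By Lemma 3.1,

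$$\operatorname{Re}g(z)\le\frac14\sum E\big(|1+zf_{ij}(\eta_{ij})|^4-1-4\operatorname{Re}zf_{ij}(\eta_{ij})\big)\le C\sum\big(\|f_{ij}\|_2^2+\|f_{ij}\|_4^4\big).$$

The Borel–Carathéodory inequality gives (3.3). ∎

**Proof of Theorem 2.1.** Take $f_{ij}=\sum_{m=1}^k(zh_{ij})^m/m!$ with $|z|\le\varepsilon/(16B)$. Since $(pm)!\le p^{pm}(m!)^p$, for $p=2,4,8$ we have

$$\|f_{ij}\|_p\le(v_{ij}/B^2)^{1/p}\sum_{m\ge1}(pB|z|)^m\le\varepsilon\,(v_{ij}/B^2)^{1/p}.$$

So (3.2) holds, and the right side of (3.3) is at most $CV/B^2$. The polynomial $Z(f)$ agrees with $Ee^{zR_N}$ through order $z^k$. Cauchy's estimate for the coefficient of $z^k$ gives

$$\Big|\mathcal C_k(R_N)-\sum Eh^k_{ij}(\eta_{ij})\Big|\le k!\,(16B/\varepsilon)^k\,CV/B^2.$$

By (3.4) and (2.3), the sum on the left has modulus at most $Ck!B^{k-2}V$. ∎

**Proof of Corollary 2.1.** As $m!\le2m^{m-2}$, condition (2.3) holds with $B(8k)^\gamma$ and $2^\gamma v_{ij}$. Hence $|\mathcal C_k(R_N)|\le C_\gamma^k(k!)^{1+\gamma}B^{k-2}V$ for all $k\ge2$. In particular $\sigma^2\le C_\gamma V$, and (2.5) follows. ∎

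Put $\lambda_1=1/(8D^2)$.

**Lemma 3.8.** Assume (2.1), and let all margins be at least 2. Then $\operatorname{Var}\Lambda_N\ge\kappa M$. If $\lambda\ge\lambda_1$, then also $\operatorname{Var}\chi_N^2\ge\kappa N$.

**Proof.** Note that $\Lambda_N-2\sum\eta_{ij}\ln\eta_{ij}$ is constant. By (1.1), disjoint $2\times2$ blocks are independent Fisher–Yates tables, given their margins and all other entries. We bound the variance below by the expected conditional variance.

Let $\lambda\ge\lambda_1$, and fix $\lfloor r/2\rfloor\lfloor c/2\rfloor$ disjoint blocks. Let $Y$ be the product of the entries of one block. The factorial moment formula in Lemma 3.3 gives $EY\ge\kappa\lambda^4$, and (3.4) gives $EY^2\le C\lambda^8$. By the Paley–Zygmund and Markov inequalities, with probability at least $\kappa$ all four entries lie in $[\max(1,\kappa\lambda),C\lambda]$. The margins of the block then lie in $[\max(2,\kappa\lambda),C\lambda]$.

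Given such margins, the block contributes $u(\zeta)$ to either statistic. Here the corner entry $\zeta$ has at least three possible values, and the second differences of $u$ are at least $\kappa/\lambda$. Any set $\{x:|u(x)-y|\le t\}$ thus has at most $C(1+\sqrt{\lambda t})$ points. Each has probability at most $C/\sqrt\lambda$, by (3.4) for the block. For large $\lambda$ and a small fixed $t$ the set has probability at most $1/2$, so $\operatorname{Var}u(\zeta)\ge\kappa$. For bounded $\lambda$ the same conclusion holds, because three consecutive values each have probability at least $\kappa$. Summing over the blocks proves both claims for $\lambda\ge\lambda_1$.

Let $\lambda<\lambda_1$. Form $\lfloor r/2\rfloor$ pairs of rows, and condition on the column totals within each pair. Consider one pair, with column totals $t_j$ and total $m$, where $m\ge4$ has order $c\lambda$. Let $S_1$ and $S_2$ count the columns with $t_j=1$ and $t_j=2$. Match columns of the two kinds by a fixed rule, obtaining $\min(S_1,S_2)\ge S_1S_2/m$ blocks.

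With conditional probability at least $\kappa$, such a block has two non-empty rows. Given its margins, it then contributes $4\ln2$ with probability $1/3$, and zero otherwise. For $j\ne l$,

$$P\{t_j=2,t_l=1\}\ge\tfrac12E(t_j)_2t_l(4-t_j-t_l)=\frac{(m)_3(b_j)_2b_l}{2(n)_3}\Big(1-\frac{(m-3)(b_j+b_l-3)}{n-3}\Big)\ge\kappa\lambda^3.$$

Hence $E\min(S_1,S_2)\ge\kappa c\lambda^2$. Summing over the pairs gives $\operatorname{Var}\Lambda_N\ge\kappa N\lambda^2$. ∎

**Proof of Theorem 2.2.** For $\lambda\ge1$ take $h_{ij}(x)=2(x\ln(x/\mu_{ij})-x+\mu_{ij})\ge0$. Chernoff's bound gives $P\{h_{ij}(\xi_{ij})\ge t\}\le2e^{-t/2}$, so $Eh^m_{ij}(\xi_{ij})\le2^{m+1}m!$.

For $\lambda<1$ take $h_{ij}(x)=2x\ln x$. Then

$$Eh_{ij}^m(\xi_{ij})\le4^mm!\sum_{x\ge2}x^{x/2}\mu_{ij}^x/x!\le C4^mm!\,\mu_{ij}^2.$$

In both cases $\Lambda_N-R_N$ is constant, and Theorem 2.1 applies for every $k$ with $B=C$ and $V\le CM$. With Lemma 3.8 this proves (2.6). Assertion 1(a) with $\Delta=\kappa\sqrt M$ gives (2.7). Summing the cumulant series gives $\ln Ee^{z(\Lambda_N-E\Lambda_N)}\le CMz^2$ for real $|z|\le\kappa$, and Chernoff's bound gives (2.8). ∎

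**Proof of Theorem 2.3.** Let $\lambda\ge\lambda_1$ and $h_{ij}(x)=(x-\mu_{ij})^2/\mu_{ij}$. Bernstein's inequality for the Poisson law gives

$$Eh_{ij}^m(\xi_{ij})\le\big(Cm(1+m/\lambda)\big)^m.\tag{3.12}$$

So Corollary 2.1 applies with $\gamma=1$, $B=C$ and $V\le CN$. By Lemma 3.8, $\Delta\ge\kappa\sqrt M$.

Let $\lambda<\lambda_1$, and take

$$h_{ij}(x)=\frac{x(x-1)}{\mu_{ij}}+d_{ij}x,\qquad d_{ij}=n\Big(\frac1{a_i}-\frac rn\Big)\Big(\frac1{b_j}-\frac cn\Big).$$

The array $d_{ij}-1/\mu_{ij}$ is a row term plus a column term, so $\chi^2_N-R_N$ is constant. We have

$$|d_{ij}|\le C/\lambda,\qquad E\xi_{ij}^m\le Cm!\,\mu_{ij},\qquad E(\xi_{ij})_2^m\le C(2m)!\,\mu_{ij}^2.$$

Hence Corollary 2.1 applies with $\gamma=1$, $B=C/\lambda$ and $v_{ij}=C(1+d_{ij}^2\mu_{ij})$. In the notation of Assertion 3, $\sum d_{ij}^2\mu_{ij}=(n-2)^2s_as_b/n$. Thus $V\le C(N+ns_as_b)$.

As all margins are at least 2 and $\lambda<1/8$, we have $r,c\ge4$, $n\ge2r$ and

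$$s_a\le\frac r2\cdot\frac{n-2r}{n-2}\le\frac r2\cdot\frac{n-r}{n-1}.$$

The first bracket in Assertion 3 is therefore at least $r/8$. Likewise the second is at least $c/8$. So $\sigma^2\ge\kappa(N+ns_as_b)$, and again $\Delta\ge\kappa\lambda\sqrt N=\kappa\sqrt M$. In both cases Assertion 1(b) gives (2.9).

Finally, let $\lambda\ge1$. By (3.12), condition (2.3) holds with $B=C(1+k/\lambda)$ and $v_{ij}=C$. The cumulant condition of Assertion 1(c) thus holds with $\Delta=\kappa\sqrt N/(1+s/\lambda)$. The requirement $s\le2\Delta^2$ permits $s$ of order $\min(N,(N\lambda^2)^{1/3})$. For $x=o(\sqrt s)$ we have $x^3/\Delta=o(x^2)$, and (2.10) follows. ∎

## Appendix

**Assertion 1** (Saulis and Statulevičius 1991, Lemmas 2.2 and 2.3; Döring, Jansen and Schubert 2022, Theorems 2.1–2.3). Let $E\zeta=0$ and $E\zeta^2=1$, and put $\mathcal R(x)=P\{\zeta\ge x\}/(1-\Phi(x))$. The constants below are absolute.

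(a) Suppose $|\mathcal C_k(\zeta)|\le k!\,\Delta^{-(k-2)}$ for all $k\ge3$. Define the Cramér series $L$ by $x^2/2-L(x)=\sup_t(tx-\ln Ee^{t\zeta})$. Then for $0\le x\le\kappa\Delta$,
$$\mathcal R(x)=e^{L(x)}\big(1+O((1+x)/\Delta)\big),\qquad|L(x)|\le Cx^3/\Delta.$$

(b) Suppose $|\mathcal C_k(\zeta)|\le(k!)^2\Delta^{-(k-2)}$ for all $k\ge3$. Then $\mathcal R(x)=1+O((1+x)/\Delta^{1/3})$ for $0\le x\le\kappa\Delta^{1/3}$.

(c) Suppose $|\mathcal C_k(\zeta)|\le(k-2)!\,\Delta^{-(k-2)}$ for $3\le k\le s+2$, where $s$ is even and $2\le s\le2\Delta^2$. Then $\mathcal R(x)=e^{O(x^3/\Delta)}\big(1+O((1+x)/\sqrt s)\big)$ for $0\le x\le\sqrt s/10$.

**Assertion 2** (Grace–Walsh–Szegő; see Rahman and Schmeisser 2002, Chapter 3). Let $Q$ be a symmetric polynomial of degree at most one in each variable. If $z_1,\dots,z_n$ lie in a closed disc, then $Q(z_1,\dots,z_n)=Q(z,\dots,z)$ for some $z$ in that disc.

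**Assertion 3** (Haldane 1940; Dawson 1954). Let $n\ge4$, and define the non-negative numbers

$$s_a=\frac{n\sum_ia_i^{-1}-r^2}{n-2},\qquad s_b=\frac{n\sum_jb_j^{-1}-c^2}{n-2}.$$

Under (1.1), $E\chi_N^2=n(r-1)(c-1)/(n-1)$ and

$$\operatorname{Var}\chi_N^2=\frac{2n}{n-3}\Big[\frac{(r-1)(n-r)}{n-1}-s_a\Big]\Big[\frac{(c-1)(n-c)}{n-1}-s_b\Big]+\frac{n^2}{n-1}s_as_b.$$
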